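# Short Proofs for Compressor-Aware Potential Cuts and Their Separation

Claude

*Autonomous unpublished manuscript*

Kroner and Joormann gave valid inequalities for the design of potential-based flow networks with compressors and a quadratic flow law. They showed that, for fixed terminal sets, flow value and number of cuts, these inequalities are separated by one minimum $s$-$t$ cut computation.

We give short, self-contained proofs of both results under the same assumptions. Validity follows by summing a convexity estimate over the paths of the flow. For separation, the node sets are read directly from the layers of an auxiliary graph, in which three arcs per compressor make the cut value equal to the left-hand side of the inequality.

## 1 Introduction

Kroner and Joormann [6] consider the minimum-cost design of a gas network made of pipes and compressors. Sending flow $f_a$ through an arc $a$ consumes potential $\beta_a f_a^2$, a compressor can restore a bounded amount of potential, and all potentials must stay within given limits. Their *compressor-aware potential cuts* extend inequalities of Börner et al. [2] for passive networks. Suppose that a flow of value $F$ passes from a node set $X$ to a node set $Y$ through $k$ nested cuts with disjoint cutsets. Then the conductance built on these cutsets, plus a credit for each compressor built in the region they span, must reach a certain threshold.

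The main theorem of [6] (Theorem 5.9, with Corollary 5.10) states that, for fixed $X$, $Y$, $F$ and $k$, a most violated inequality is found by one minimum cut computation. Its proof translates cut sequences into level functions, these into threshold variables, and these into cuts of an auxiliary graph. Validity (Proposition 4.13 there) is proved by constructing a crossing flow on each cutset and bounding a cubic energy from both sides. This gives a nonlinear condition, which is then linearized.

We shorten both arguments.

1. We apply convexity on each path *before* summing over the paths. The sum is then already the linear inequality. Crossing flows, the cubic energy, Hölder's inequality and the effective conductance are not needed.
2. We identify the $h$-th set of a cut sequence with the source side of a cut in the $h$-th layer, so level functions and threshold variables are not needed. Each compressor is represented by a path of three arcs in place of an eight-arc gadget, which also removes the additive constant from the theorem. The statement for the original auxiliary graph follows in a few lines.

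Apart from Jensen's inequality and a maximum flow algorithm, these proofs use no outside result. As in [6], the terminal sets are fixed in the separation theorem.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 proves validity, and Section 5 proves the separation theorem.

## 2 Related Work

Börner et al. [2] introduced the inequalities for passive networks of any degree. They prove validity by contracting the network to a path with parallel arcs and using the monotonicity of effective resistance. Their separation algorithm ranges over all terminal sets. It combines submodular function minimization with a linear program for the minimum-weight disjoint cuts problem of Wagner [10].

The closest work is [6], which contains the only earlier proof for networks with compressors that we know of. The inequalities and the separation theorem are due to its authors. We also keep three of their ideas: telescoping the potentials along the part of a path that crosses the cuts, splitting the total boost into individual credits by convexity, and the layered graph apart from its compressor arcs.

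Our validity proof follows the pattern of Duffin's extremal length [3]: give the arcs lengths, show that every path is long, and sum over the paths. Bounding resistance by disjoint cutsets goes back to Nash-Williams [8]. Arcs of large capacity that enforce implications appear in Picard [9], and layered graphs for ordered labels in Ishikawa [5]. The compressor term can be viewed as a hyperedge on four nodes, so Lawler's construction [7] would represent it with two extra nodes. Because the sets are nested, we need none.

## 3 Preliminaries

Let $G=(V,A)$ be a directed multigraph without loops, whose arcs are partitioned into pipes $A^p$ and compressors $A^c$. Each arc has a cost $c_a$, a resistance $\beta_a>0$ and a flow bound $\bar f_a$. Each compressor has a maximal boost $\gamma_a\ge0$. Given balances $b\in\mathbb R^V$, the design problem is to minimize $\sum_a c_az_a$ over $z\in\{0,1\}^A$, flows $f$, potentials $\pi$ and boosts $\alpha$, subject to

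$$
\begin{aligned}
&\textstyle\sum_{a\in\delta^+(v)}f_a-\sum_{a\in\delta^-(v)}f_a=b_v,\quad \underline\pi_v\le\pi_v\le\bar\pi_v && v\in V,\\
&\pi_i-\pi_j+\alpha_a=\beta_af_a|f_a| && a=(i,j)\in A \text{ with } z_a=1,\\
&|f_a|\le \bar f_az_a && a\in A,\\
&f_a\ge0,\quad 0\le\alpha_a\le\gamma_az_a && a\in A^c,\\
&\alpha_a=0 && a\in A^p.
\end{aligned}\tag{1}
$$

In [6], $z$ is split into $(x,y)$ and the second line is written with big-$M$ constraints. Every solution of that formulation satisfies (1). We put $\Pi:=\max_v\bar\pi_v-\min_v\underline\pi_v$ and assume $\Pi>0$, which is needed for the inequalities to be defined.

Every arc $a=(i,j)$ has the *traversal* $(a,i,j)$, and a pipe also has the traversal $(a,j,i)$. The *cutset* $\delta^{\rm out}(S)$ of $S\subseteq V$ consists of the arcs that have a traversal $(a,u,v)$ with $u\in S$ and $v\notin S$. We write $A[U]$ for the set of arcs with both ends in $U$.

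**Definition 3.1 (Cut sequence).** Let $X,Y\subseteq V$ be disjoint and let $k\geq 1$. A *$k$-disjoint $(X,Y)$-cut sequence* is a tuple $\mathcal S=(S_1,\dots,S_k)$ with
$$X\subseteq S_1\subseteq\dots\subseteq S_k\subseteq V\setminus Y$$
whose cutsets are pairwise disjoint. We set
$$D(\mathcal S):=\bigcup_{h=1}^k\delta^{\rm out}(S_h),\qquad C(\mathcal S):=A^c\setminus\big(A[S_1]\cup A[V\setminus S_k]\big).$$

For $a=(i,j)$, the traversal $(a,i,j)$ is *$f$-consistent* if $f_a>0$, and $(a,j,i)$ is $f$-consistent if $f_a<0$. In a solution of (1), every $f$-consistent traversal $(a,u,v)$ satisfies
$$z_a=1\qquad\text{and}\qquad \pi_u-\pi_v+\alpha_a=\beta_af_a^2>0.\tag{2}$$
An *$f$-consistent path* $p$ is a simple path of such traversals, and $A(p)$ denotes its arc set.

**Definition 3.2 (Dominated flow).** The flow $f$ *dominates an $X$-to-$Y$ flow of value $F>0$* if there are a finite set $P$ of $f$-consistent paths from $X$ to $Y$ and weights $\lambda_p\ge0$ such that
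$$\sum_{p\in P}\lambda_p=F\qquad\text{and}\qquad\sum_{p\in P:\,a\in A(p)}\lambda_p\le|f_a|\quad\text{for all }a\in A.$$

## 4 Compressor-Aware Potential Cuts

Fix a $k$-disjoint $(X,Y)$-cut sequence $\mathcal S$, and write $D=D(\mathcal S)$ and $C=C(\mathcal S)$. Define
$$g(\tau):=\frac{k\sqrt k}{\sqrt\tau}\quad(\tau>0),\qquad e_a:=g(\Pi)-g(\Pi+\gamma_a)\ge0\quad(a\in A^c).$$
The right-hand side and the compressor credits of [6] are $R_k:=F\,g(\Pi)$ and $\varepsilon_{k,a}:=F\,e_a$.

We give each arc of $D$ that carries flow the length $1/(\sqrt{\beta_a}\,|f_a|)$. This length is chosen so that flow times length equals the conductance $1/\sqrt{\beta_a}$. The potential bounds then force every path to be long, up to the compressor credits.

**Lemma 4.1.** *In a solution of (1), every $f$-consistent path $p$ from $X$ to $Y$ satisfies*
$$\sum_{a\in A(p)\cap D}\frac1{\sqrt{\beta_a}\,|f_a|}+\sum_{a\in A(p)\cap C}e_a\ \ge\ g(\Pi).\tag{3}$$

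*Proof.* Let $q$ be a subpath of $p$ with fewest arcs among those that start in $S_1$ and end outside $S_k$. One exists, since $p$ qualifies. By minimality, the inner nodes of $q$ lie in $S_k\setminus S_1$. So every traversal of $q$ starts in $S_k$ and ends outside $S_1$, and hence all compressors on $q$ belong to $C$. Put $H:=\sum_{a\in A(p)\cap C}\gamma_a$. Summing (2) along $q$ gives
$$\sum_{a\in A(q)}\beta_af_a^2\le\Pi+H.$$

The path $q$ leaves each $S_h$ through some arc $a_h\in\delta^{\rm out}(S_h)$, and these $k$ arcs are distinct because the cutsets are disjoint. Thus the positive numbers $\tau_h:=\beta_{a_h}f_{a_h}^2$ have sum at most $\Pi+H$. Since $\tau\mapsto\tau^{-1/2}$ is convex and decreasing, Jensen's inequality shows that the first sum in (3) is at least
$$\sum_{h=1}^k\tau_h^{-1/2}\ \ge\ k\Big(\frac{\Pi+H}{k}\Big)^{-1/2}=g(\Pi+H).$$

Since $g$ is convex, $g(\tau)-g(\tau+\gamma_a)\le e_a$ for all $\tau\ge\Pi$. Adding the summands of $H$ one at a time therefore gives $g(\Pi+H)\ge g(\Pi)-\sum_{a\in A(p)\cap C}e_a$. $\square$

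**Proposition 4.2** ([6, Proposition 4.13]). *Every solution of (1) in which $f$ dominates an $X$-to-$Y$ flow of value $F>0$ satisfies*
$$\sum_{h=1}^k\ \sum_{a\in\delta^{\rm out}(S_h)}\frac{z_a}{\sqrt{\beta_a}}+\sum_{a\in C(\mathcal S)}\varepsilon_{k,a}z_a\ \ge\ R_k.\tag{4}$$

*Proof.* Multiply (3) by $\lambda_p$ and sum over $p\in P$. The right-hand side becomes $R_k$. Only arcs with $z_a=1$ occur on the left, and the paths through $a$ have total weight at most $|f_a|$ and at most $F$. Hence each $a\in D$ contributes at most $z_a/\sqrt{\beta_a}$ to the first sum, and each $a\in C$ contributes at most $Fe_az_a$ to the second. $\square$

**Remark 4.3.** The nonlinear condition of [6, Proposition 4.10] is not needed above, but the same argument proves it. Put
$$\Phi_h:=\sum_{a\in\delta^{\rm out}(S_h)}\frac{z_a}{\sqrt{\beta_a}},\qquad Q:=\sum_{h=1}^k\Phi_h^{-2},\qquad B:=\Pi+\sum_{a\in C}\gamma_az_a.$$
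Each $\Phi_h$ is positive, since the paths of $P$ cross every cutset on built arcs. On each path, Jensen's inequality with weights $\mu_h:=\Phi_h^{-2}/Q$ at the points $\tau_h/\mu_h$ gives $\sum_h\mu_h^{3/2}\tau_h^{-1/2}\ge B^{-1/2}$. Summing over the paths as before yields $Q^{-1/2}=\sum_h\mu_h^{3/2}\Phi_h\ge FB^{-1/2}$, that is, $F^2Q\le B$.

## 5 Separation

Fix $X$, $Y$, $F$, $k$ and a point $\bar z\in[0,1]^A$. Put $w_a:=\bar z_a/\sqrt{\beta_a}$ for $a\in A$ and $\theta_a:=\varepsilon_{k,a}\bar z_a$ for $a\in A^c$. The left-hand side of (4) at $\bar z$ is
$$\operatorname{LHS}(\mathcal S)=\sum_{h=1}^k\ \sum_{a\in\delta^{\rm out}(S_h)}w_a+\sum_{a\in C(\mathcal S)}\theta_a.$$
Let $\operatorname{OPT}$ be its minimum over all $k$-disjoint $(X,Y)$-cut sequences. A violated inequality exists exactly when $\operatorname{OPT}<R_k$. The arguments below use only that $w$ and $\theta$ are nonnegative.

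### 5.1 Minimum-cut separation

As in [6], choose any
$$M>k\sum_{\text{traversals }(a,u,v)}w_a+4\sum_{a\in A^c}\theta_a.$$

**Definition 5.1 (Auxiliary graph).** The graph $N_k$ has the nodes $s$, $t$ and $v_h$ for $v\in V$ and $h=1,\dots,k$. Its arcs are listed below, with parallel arcs and loops allowed.

| Type | Arcs | Range | Capacity |
|---|---|---|---|
| (a) | $s\to u_1$ and $v_k\to t$ | $u\in X$, $v\in Y$ | $M$ |
| (b) | $v_h\to v_{h+1}$ | $v\in V$, $h<k$ | $M$ |
| (c) | $u_h\to v_{h+1}$ | traversals $(a,u,v)$, $h<k$ | $M$ |
| (d) | $u_h\to v_h$ | traversals $(a,u,v)$, $h\le k$ | $w_a$ |
| (e) | $j_k\to i_k$, $\ i_k\to i_1$, $\ i_1\to j_1$ | compressors $a=(i,j)$ | $\theta_a$ each |

An $s$-$t$ cut is a node set $W$ with $s\in W$ and $t\notin W$. An arc is *cut* if it leaves $W$, and the value of $W$ is the total capacity of the cut arcs. Setting
$$S_h:=\{v\in V: v_h\in W\}$$
identifies the $s$-$t$ cuts with arbitrary tuples $\mathcal S=(S_1,\dots,S_k)$ of subsets of $V$.

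**Theorem 5.2 (Minimum-cut separation).** *The $s$-$t$ cuts of $N_k$ of value less than $M$ are exactly the $k$-disjoint $(X,Y)$-cut sequences $\mathcal S$, and the value of such a cut is $\operatorname{LHS}(\mathcal S)$. Consequently, if $\operatorname{MC}$ denotes the minimum cut value:*

1. *If $\operatorname{MC}<M$, then $\operatorname{OPT}=\operatorname{MC}$ and every minimum cut is an optimal sequence. An inequality (4) is violated if and only if $\operatorname{MC}<R_k$.*
2. *If $\operatorname{MC}\ge M$, then there is no $k$-disjoint $(X,Y)$-cut sequence.*

*Proof.* By the choice of $M$, a cut has value less than $M$ if and only if it cuts no arc of type (a), (b) or (c). For types (a) and (b) this says that $X\subseteq S_1\subseteq\dots\subseteq S_k\subseteq V\setminus Y$. For nested sets, we claim that an arc of type (c) is cut if and only if two cutsets intersect.

If $u_h\to v_{h+1}$ is cut, then $u\in S_h$ and $v\notin S_{h+1}$, so the underlying arc lies in the cutsets of both $S_h$ and $S_{h+1}$. Conversely, let $a$ lie in the cutsets of $S_h$ and $S_{h'}$ with $h<h'$, and let $(a,u,v)$ be its traversal leaving $S_h$. Then $u\in S_{h'}$. Only one end of $a$ lies in $S_{h'}$, so $v\notin S_{h'}\supseteq S_{h+1}$, and $u_h\to v_{h+1}$ is cut. This proves the claim.

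Now let $\mathcal S$ be a cut sequence. The cut arcs of type (d) in layer $h$ correspond one-to-one to the arcs of $\delta^{\rm out}(S_h)$, so type (d) contributes the first sum of $\operatorname{LHS}(\mathcal S)$. For a compressor $a=(i,j)$, we distinguish three cases by the position of $i$.

| Position of $i$ | Only arc of type (e) for $a$ that can be cut | It is cut if and only if |
|---|---|---|
| $i\in S_1$ | $i_1\to j_1$ | $j\notin S_1$ |
| $i\in S_k\setminus S_1$ | $i_k\to i_1$ | always |
| $i\notin S_k$ | $j_k\to i_k$ | $j\in S_k$ |

In each row, the last entry is precisely the condition for $a\in C(\mathcal S)$. So type (e) contributes the second sum. $\square$

### 5.2 The original auxiliary graph and the running time

Up to merging parallel arcs, the graph $G_k^{\rm aux}$ of [6] differs from $N_k$ in two ways. It has the terminal arcs of type (a) in every layer. It also replaces type (e) by two groups of arcs of capacity $\theta_a/2$:
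$$\{s\to i_1,\ s\to j_1,\ i_1\to j_1,\ j_1\to i_1\},\qquad\{i_k\to t,\ j_k\to t,\ i_k\to j_k,\ j_k\to i_k\}.$$
For $k=1$ the groups share two arcs, whose capacities are added.

**Corollary 5.3** ([6, Theorem 5.9]). *Statements 1 and 2 of Theorem 5.2 hold for $G_k^{\rm aux}$, with $\operatorname{OPT}=\operatorname{MC}-\Theta_k$ and the violation criterion $\operatorname{MC}-\Theta_k<R_k$, where $\Theta_k:=\sum_{a\in A^c}\theta_a$.*

*Proof.* A cut sequence cuts none of the extra terminal arcs, and the arcs other than types (a)–(c) still have total capacity less than $M$. So the cuts of value less than $M$ are again the cut sequences.

In the first group, no arc is cut if $a\in A[S_1]$, and exactly two are cut otherwise. In the second group, no arc is cut if $a\in A[V\setminus S_k]$, and exactly two are cut otherwise. The two exceptions exclude each other, so $a$ contributes $2\theta_a$ if $a\in C(\mathcal S)$ and $\theta_a$ if not. The cut value is therefore $\operatorname{LHS}(\mathcal S)+\Theta_k$. $\square$

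The coefficients involve square roots, so we regard $w$, $\theta$ and $R_k$ as given and count arithmetic operations and comparisons.

**Corollary 5.4** ([6, Corollary 5.10]). *For fixed $X$, $Y$, $F$ and any $k$, the inequalities (4) can be separated by one minimum $s$-$t$ cut computation, in time polynomial in the size of $G$.*

*Proof.* Let $n=|V|$. The graph $N_k$ has $kn+2$ nodes and $O(k(n+|A|))$ arcs. A minimum cut can be found with a number of operations polynomial in the numbers of nodes and arcs [4]. This settles the case $k\le n+2$.

A cut sequence of length at least $n+2$ contains two equal consecutive sets, and disjointness forces their cutset to be empty. Deleting or inserting a copy of this set gives a cut sequence with the same first set, last set and union of cutsets. For $k>n+2$ we may therefore use $n+2$ layers, keeping the weights $w$ and $\theta$. $\square$

## 6 Outlook

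The validity of the compressor-aware potential cuts comes down to one inequality per path. Their separation for fixed terminal sets comes down to a description of disjointness by implications between consecutive layers, together with a three-case check for the compressors.

The path inequality also gives slightly more than (4). The paths through a compressor have total weight at most $\bar f_a$ as well as at most $F$. The proof of Proposition 4.2 therefore allows $\varepsilon_{k,a}$ to be lowered to $\min\{F,\bar f_a\}\,e_a$, and Section 5 applies unchanged to these smaller credits.

We have not settled whether the inequalities (4) can be separated in polynomial time over all terminal sets, as the passive inequalities of [2] can. The obstacle is that the credits then vary with $F$. The practical effect of the smaller credits, for instance in the gas network expansion models of [1], also remains to be tested.

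## References

[1] Conrado Borraz-Sánchez, Russell Bent, Scott Backhaus, Hassan Hijazi, and Pascal Van Hentenryck. Convex relaxations for gas expansion planning. *INFORMS Journal on Computing*, 28(4):645–656, 2016.

[2] Pascal Börner, Max Klimm, Annette Lutz, Marc E. Pfetsch, Martin Skutella, and Lea Strubberg. Valid cuts for the design of potential-based flow networks. In *Integer Programming and Combinatorial Optimization*, pages 142–156. Springer, 2025. arXiv:2503.22327.

[3] Richard J. Duffin. The extremal length of a network. *Journal of Mathematical Analysis and Applications*, 5:200–215, 1962.

[4] Jack Edmonds and Richard M. Karp. Theoretical improvements in algorithmic efficiency for network flow problems. *Journal of the ACM*, 19(2):248–264, 1972.

[5] Hiroshi Ishikawa. Exact optimization for Markov random fields with convex priors. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 25(10):1333–1336, 2003.

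[6] Frederic Kroner and Imke Joormann. Valid inequalities for potential-based network design including compressors. Preprint.

[7] Eugene L. Lawler. Cutsets and partitions of hypergraphs. *Networks*, 3(3):275–285, 1973.

[8] C. St. J. A. Nash-Williams. Random walk and electric currents in networks. *Proceedings of the Cambridge Philosophical Society*, 55:181–194, 1959.

[9] Jean-Claude Picard. Maximal closure of a graph and applications to combinatorial problems. *Management Science*, 22(11):1268–1272, 1976.

[10] Donald K. Wagner. Disjoint $(s,t)$-cuts in a network. *Networks*, 20(4):361–371, 1990.
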